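# Timely Updates and Failure Detection With a Finite Battery: An Iterated-Logarithm Trade-Off for Rare Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor sends status updates to a monitor and fails at rate $\nu$. The monitor wants fresh information, and it wants to know whether the sensor is working. We find the limits of these two goals over all causal sampling policies and all detectors, to first order as $\nu\to0$, for a deterministic recovery time $r$ with $\log(1/\nu)\le r=o(\nu^{-1/2})$. If updates pass through a unit-rate exponential server, the minimum error rate is asymptotic to $\nu\log(1/\nu)$, and periodic sampling attains it at every stable load.

Our main result concerns a sensor that stores unit-rate Poisson energy in a battery of size $B$ and transmits instantly and without errors. Let $a_k$ be the minimum age of a failure-free sensor with a battery of size $k\le B$. For an age budget strictly between $a_k$ and $a_{k-1}$, the minimum error rate is asymptotic to an explicit constant times $\nu\log^{(B-k+1)}(1/\nu)$, where $\log^{(j)}$ is the $j$-fold logarithm. Thus, each battery unit withheld from the freshness goal applies one more logarithm to the detection time. When $B$ may grow, the critical battery size for bounded detection time is $\log^*(1/\nu)$. All limits are attained by detectors that observe only update timings.

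## I. Introduction

Goal-oriented communication judges a transmission by what it allows the receiver to do [2]. When the goal is timeliness, the usual metric is the age of information (AoI) [3]. One stream of updates can also serve several goals. For an energy harvesting sensor, update timings can carry a separate message [4] or reveal the battery state [5].

Cosandal and Ulukus [1] took as the second goal the detection of the sensor's own failures. For Poisson sampling into an exponential server, they derived a timeout detector, its error rate and an approximate AoI. They found that the two goals favor different sampling rates. This leaves open the best trade-off when the sampling policy and the detector are designed together.

In this paper, we show that the answer depends on whether the sensor can store its transmission opportunities. An exponential server offers opportunities at Poisson times, and unused ones are lost. There, the conflict found in [1] disappears to first order under periodic sampling (Theorem 1). An energy harvesting sensor with an instantaneous, error-free link can store $B$ opportunities. There, the conflict is unavoidable and takes the form of a staircase of iterated logarithms, whose breakpoints and constants we determine for rare failures (Theorem 2). We also treat unbounded age budgets and growing batteries (Theorem 3). The staircase persists when the monitor must dispatch a repair, an extension proposed in [1] (Corollary 1).

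The mechanism is as follows. A sensor with an empty battery may stay silent for a time $\log(1/\nu)$ without having failed. A sensor with one spare unit can promise to transmit within a time $t$. It has to spend that unit only with probability $e^{-t}$, so the cost is about $t+e^{-t}\log(1/\nu)$, which is smallest at $t=\log\log(1/\nu)$. Each further unit repeats this step. We prove that no policy does better, and we find the price in age.

For the detection goal, periodic heartbeats are analyzed in [10], and probing by the monitor under an AoI cost in [11]. Logarithmic delays are familiar from quickest detection [12], and promised deadlines resemble leases [13]. Iterated logarithms also arise, with rounds in place of battery units, in communication complexity [14].

For the freshness goal, the queue was analyzed in [6], the unit battery in [7], and finite batteries in [8], [9]. The minimum ages $a_k$ and the optimality of energy-dependent age thresholds are due to [7]–[9], where the sensor never fails. We use a penalized version of their problem, and we prove everything we need about it.

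## II. System Model

As in [1], time is divided into periods. In a period that starts at time $0$, the sensor works during $[0,T)$ and is down during $[T,T+r)$. Here, $T$ is exponential with rate $\nu$ and independent of everything else. A failure erases the sensor's packets (including one in service), energy and memory, so periods are independent and identically distributed. We consider two transmission models.

- **Queue model.** Updates pass through one server with independent exponential service times of mean $1$, which are not known in advance. Any causal sampling, scheduling and discarding rule is allowed, with or without acknowledgments.
- **Battery model** [7]–[9]. Energy units arrive as a Poisson process of rate $1$. The battery level is $Q(t)\in\{0,\dots,B\}$, and a unit that finds the battery full is lost. An update uses one unit and is received instantly. If an arrival and an update coincide, the arrival comes first. Each period starts with a free update and an empty battery.

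A *scheme* consists of a causal policy for the sensor and a causal estimate of the sensor's status at the monitor. Both may be randomized, and updates may carry arbitrary information.

For the first goal, the metric is the long-run average $\bar\Delta$ of the age $\Delta(t)$, which is the time since the generation of the freshest received update. For the second goal, it is the long-run expected fraction of time $E$ during which the estimate is wrong. We work with the mean error time per period, $\varepsilon$, so that
$$E=\frac{\nu\varepsilon}{1+\nu r}.$$
The trade-off is described by $\varepsilon^*(a)=\inf\{\varepsilon:\bar\Delta\le a\}$, where the infimum is over all schemes.

Let $L_0=1/\nu$ and $L_{j+1}=\log L_j$, with natural logarithms. Let $\log^*(1/\nu)=\min\{j:L_j\le1\}$.

## III. Analysis

Throughout, $\nu$ is small, limits are taken as $\nu\to0$, and
$$r\ge L_1,\qquad \nu r^2\to0. \tag{1}$$
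The first condition makes failures long enough to be detected. The second makes their direct contribution to the age vanish. In particular, $E\sim\nu\varepsilon$.

**Theorem 1 (queue model).** *Every scheme satisfies*
$$\varepsilon\ge\frac{\log(2+1/\nu)}{1+\nu}=L_1-o(1).$$
*For any fixed $x>1$, sampling with period $x$, first-come first-served service and the timeout $x+L_1$ give*
$$\varepsilon\le L_1+x+2,\qquad \bar\Delta\to\frac x2+\frac1{1-\beta},$$
*where $\beta\in(0,1)$ solves $\beta=e^{-(1-\beta)x}$.*

For comparison, the error expression in [1] for Poisson sampling at rate $\lambda<1$ simplifies to $\varepsilon=\log(2+\lambda/\nu)/(\lambda+\nu)\sim L_1/\lambda$.

To state the main result, we need a recursion. For $g>0$, set $x_0=g$ and $R_0(y)=(g-y)^+$. For $i\ge1$ and $y\ge0$, define
$$\Phi_i(y,g)=1+y-g-\int_y^\infty(1-e^{y-u})R_{i-1}(u)\,du. \tag{2}$$
As long as $\Phi_i(0,g)>0$, continue with
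$$x_i=-\log\Phi_i(0,g),\qquad R_i(y)=\mathbf 1_{\{y<x_i\}}\int_y^{x_i}e^{y-u}\big(1+R_{i-1}(u)\big)du. \tag{3}$$
By Lemma 4 below, $\Phi_k(w,g)=0$ has a unique root $g=g_k(w)$ for each $w\ge0$. Put $a_k=g_k(0)$ and $a_0=\infty$, so that $a_0>a_1>a_2>\cdots$. Finally, define
$$\kappa_k(a)=\sup_{w>0}\frac{g_k(w)-a}{w}.$$

**Theorem 2 (battery model).** *Fix $1\le k\le B$ and $a\in(a_k,a_{k-1})$. Then $0<\kappa_k(a)\le1$ and*
$$\varepsilon^*(a)=\big(\kappa_k(a)+o(1)\big)\,L_{B-k+1}.$$
*A fixed budget $a<a_B$ is infeasible for small $\nu$.*

**Theorem 3 (battery model, large age or large battery).**

*(a) For every $B$ with $L_B\ge20$, every scheme satisfies*
$$\varepsilon+\min\{\bar\Delta,\varepsilon\}\ge L_B-3\log L_B-15.$$

*(b) For fixed $B$ and $\alpha\in(0,\infty]$,*
$$\varepsilon^*(\alpha L_B)=\big(\max\{1-\alpha,\tfrac12\}+o(1)\big)L_B.$$
*In particular, the minimum error rate without an age constraint is asymptotic to $\nu L_B/2$.*

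*(c) Let $B$ depend on $\nu$. If $B-\log^*(1/\nu)\to-\infty$, then $\varepsilon\to\infty$ for all schemes. If $B-\log^*(1/\nu)\to+\infty$, there are schemes with $\bar\Delta\to1/2$ and $\varepsilon\to1/2$, and neither limit can be lowered.*

The detectors that attain these results use only reception times.

### A. Failure Status Detection and Lower Bounds on the Error Rate

Run the policy of one period as if the sensor never failed. The actual period follows this run until $T$. Let $\mathcal F_t$ be the history of the run, with private randomness and earlier periods included in $\mathcal F_0$. Let $d_0=0$, let $d_1\le d_2\le\cdots$ be the subsequent reception times, and call $X_n=d_{n+1}-d_n$ the $n$th *gap*. For lower bounds, we reveal all of $\mathcal F_{d_n}$ to the monitor at time $d_n$.

Let $N$ be the index of the gap containing $T$, and let $Z=T-d_N$. Define
$$\varphi_n(t)=e^{-\nu t}\,\mathbb P(X_n>t\mid\mathcal F_{d_n}),\qquad \psi_n(t)=\nu\int_{(t-r)^+}^t\varphi_n(s)\,ds.$$
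For nonnegative $\mathcal F_{d_n}$-measurable functions $h_n$, integrating over $T$ gives
$$\mathbb E[h_N(Z)]=\nu\sum_n\mathbb E\Big[e^{-\nu d_n}\int_0^\infty h_n\varphi_n\Big]. \tag{4}$$

A *deadline* for gap $n$ is an $\mathcal F_{d_n}$-measurable variable $\tau_n\ge0$. Given deadlines, let
$$F=\sum_n\mathbb E[e^{-\nu d_n}\varphi_n(\tau_n)].$$
This is the mean number of deadlines per period that expire while the sensor is working.

**Lemma 1.** *Every scheme satisfies*
$$\varepsilon\ge\sum_n\mathbb E\Big[e^{-\nu d_n}\int_0^\infty\min\{\varphi_n,\psi_n\}\Big]\ge\mathbb E\min\{Z,r\}. \tag{5}$$
*Moreover, there are deadlines with $F\le1$ and $\varepsilon\ge\mathbb E\min\{(\tau_N-Z)^+,r\}$.*

*Proof.* Condition on $\mathcal F_{d_n}$ and $d_n<T$. At time $d_n+t$, the silence continues with a working sensor with probability $\varphi_n(t)$. It continues with a failed sensor with probability $\psi_n(t)$. The monitor has the same information in both cases, which gives the first inequality in (5).

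Since $\varphi_n$ is nonincreasing and $\nu r\le1$, the minimum in (5) is at least $\nu\min\{t,r\}\varphi_n(t)$. By (4), this gives the second inequality.

Now take $\tau_n=\inf\{t:\varphi_n(t)\le\nu\int_0^\infty\varphi_n\}$. Right-continuity and (4) with $h_n=1$ give $F\le1$. For $t<\tau_n$, we have $\psi_n(t)<\varphi_n(t)$, and
$$\int_0^{\tau_n}\psi_n=\nu\int_0^\infty\min\{(\tau_n-s)^+,r\}\,\varphi_n(s)\,ds.$$
The last claim follows from (4) and (5). ∎

**Proof of Theorem 1.** Let $\theta=\log(2+1/\nu)/(1+\nu)$, so that $\theta\le L_1\le r$ for small $\nu$. Deliveries have conditional intensity at most $1$. Hence $\varphi_n(s)\le e^{(1+\nu)(t-s)}\varphi_n(t)$ for $s\le t$, and
$$\nu\int_{(t-\theta)^+}^t\varphi_n\le\nu\,\frac{e^{(1+\nu)\theta}-1}{1+\nu}\,\varphi_n(t)=\varphi_n(t).$$
The left side is also at most $\psi_n(t)$, and its integral over $t$ is $\nu\theta\int\varphi_n$. Thus, (4) and (5) give $\varepsilon\ge\theta$.

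For the periodic scheme, a failure is missed for a time at most $x+L_1$. False alarms before the first delivery of a period have mean duration at most $1$. Each later packet enters service within $x$ of the previous delivery. If its service time is $S$, it causes a false alarm of duration at most $(S-L_1)^+$, whose mean is $\nu$. On average there are at most $1/(\nu x)$ such packets. Therefore, $\varepsilon\le L_1+x+2$.

Let $\Delta^\circ(t)$ be the age in the failure-free run started from age zero. This run is dominated by the stationary D/M/1 queue and couples with it. That queue has average age $x/2+1/(1-\beta)$ [6], so $\mathbb E\Delta^\circ(T)$ tends to this value. Recovery intervals add $O(\nu r^2)$ to $\bar\Delta$.

It remains to count the age inherited at the start of a period. It is passed on to the next period only if there is no delivery, which has probability $\nu/(1+\nu)$, so its mean is $O(r)$. It counts for a mean time at most $1+\nu r$, and therefore adds $O(\nu r)$ to $\bar\Delta$. ∎

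From now on, we consider the battery model. The mean area under the age curve in a period is $\mathbb EZ/\nu+r\,\mathbb EZ+r^2/2$. Hence
$$\bar\Delta=\mathbb EZ+\frac{\nu r^2}{2(1+\nu r)}. \tag{6}$$

Let $J(t)$ be the battery level just after the latest update, and put $P_j=\mathbb P(J(T)<j)$. Then $J\le Q$, $P_0=0$ and $P_B=1$. The battery starts empty, so each step from $j$ down to $j-1$ is matched by an earlier arrival that found level $j-1$. Consequently,
$$\nu\,\mathbb E[\text{number of updates before }T\text{ sent at level }j]\le\mathbb P(Q(T)=j-1)\le P_j. \tag{7}$$

The next lemma produces the iterated logarithms.

**Lemma 2.** *For any deadlines, let $W=\max\{\tau_N,Z\}$, $M=\mathbb E\min\{W,L_1\}$ and $S\ge\max\{F,M\}$. If $1\le j\le B$ and $L_j\ge20$, then*
$$P_j\le\frac{3S}{L_j},\qquad (L_j-3\log L_j)\,P_j\le M+\frac{7S}{L_j}.$$

*Proof.* Fix a level $j<B$ and a time $0<t\le L_1$. Let $m$ be the mean number of gaps that start before $T$ at level $j$ and have $\tau_n\le t$. By (4),
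$$\mathbb P(W\le t,\ J(T)=j)\le\nu tm.$$

From the start of each such gap, with conditional probability $e^{-(1+\nu)t}$ there is neither an arrival nor a failure for a time $t$. In that event, either the deadline expires while the sensor works, or an update is sent at level $j$. By (7),
$$\nu m\,e^{-(1+\nu)t}\le\nu F+P_j.$$
We also have $e^{\nu t}\le2$ and $\mathbb P(W>t)\le M/t$. Combining these bounds,
$$\nu F+P_{j+1}\le\frac Mt+(1+2te^t)(\nu F+P_j). \tag{8}$$

We show by induction that $\nu F+P_j\le3S/L_j$. This holds for $j=0$. Assume it for $j$, and let $\ell=L_{j+1}\ge20$, so that $L_j=e^\ell$. Taking $t=\ell/2$ in (8) gives
$$\nu F+P_{j+1}\le\frac S\ell\big(2+3\ell e^{-\ell}+3\ell^2e^{-\ell/2}\big)\le\frac{3S}\ell.$$
Taking instead $t=\ell-3\log\ell$ gives
$$tP_{j+1}\le M+3S\Big(\ell e^{-\ell}+\frac2\ell\Big)\le M+\frac{7S}\ell.\qquad∎$$

For the deadlines of Lemma 1, the identity $W=Z+(\tau_N-Z)^+$ gives
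$$M\le\varepsilon+\min\{\bar\Delta,\varepsilon\},\qquad\text{so we may take } S=1+2\varepsilon. \tag{9}$$

**Proof of the lower bounds in Theorem 3.** Part (a) is trivial if $\varepsilon>L_B$. Otherwise, apply Lemma 2 with $j=B$ and (9), noting that $7S/L_B\le15$.

Part (a) implies the lower bound in (b). It also implies the first claim in (c), since $L_B\to\infty$ in that case.

Finally, the mean number of gaps in a period is at most $1+1/\nu$. By (4), the density of $Z$ is at most $1+\nu$. Hence (5) and (6) give $\min\{\varepsilon,\bar\Delta\}\ge1/(2+2\nu)$. ∎

### B. Schemes With a Reserve

All our battery schemes share one structure. Choose a *reserve* $b<B$ with $L_b\ge20$. Choose an *ordinary rule* that sends updates only when $Q>b$, and always sends once $Q>b$ and the age is at least some $\bar x$. Set
$$t_0=L_1,\qquad t_j=2L_{j+1}\quad(0<j<b).$$
If $b\ge1$, also choose $t_b<L_1$. We require $t_j>\bar x$ for all $j$.

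The sensor keeps a counter $H$, which is $0$ at the start of a period.

- After an ordinary update, it sets $H=b$.
- If $1\le Q\le b$ and the age is at least $t_H$, it sends a *reserve update* and replaces $H$ by $(H-1)^+$.

We always have $Q\ge H$. Thus, a gap with $H\ge1$ lasts at most $t_H$. A gap with $H=0$ lasts at most $\max\{L_1,\xi\}$, where $\xi$ is the time until the next arrival.

The monitor tracks $H$ from timings alone. A silence of length at least $L_1$, which includes every recovery, resets $H$ to $0$. A silence of length exactly $t_H$, with $H\ge1$, decreases $H$ by one. Any other silence sets $H=b$. This rule is almost surely correct.

The monitor declares failure while the silence exceeds $t_H$. Let $n_j$ be $\nu$ times the mean number of gaps per period with $H=j$. Then $\sum_jn_j\le1+\nu$. False alarms occur only when $H=0$, with mean duration at most $\mathbb E(\xi-L_1)^+=\nu$ per gap. With $H$ evaluated at $T$, we obtain
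$$\varepsilon\le n_0+\mathbb E(t_H-Z)^+. \tag{10}$$

**Lemma 3.** *Let $\eta$ be $\nu$ times the mean number of reserve updates per period sent with $H=b$. Let $G=8\eta L_b+2\nu L_1^2$. Then*
$$\sum_{j<b}n_j\le\frac G{L_b},\qquad \mathbb E[t_H+Z;\,H<b]\le3(1+\bar x)G.$$
*For fixed $b$ and $\bar x$, we also have $\mathbb E[1+Z;\,H<b]=O(G/L_b)$.*

*Proof.* Assume $b\ge1$, as otherwise there is nothing to prove. Since $L_b\ge20$, we have $b-j\le L_{j+1}/4$ for all $j<b$.

A gap with $H=j<b$ ends in a reserve update only if at most $b-j$ units arrive within time $t_j$. By the Chernoff bound, this has probability at most
$$\exp\big(b-j-(1-e^{-1})t_j\big).$$
This is at most $1/L_j$ for $j\ge1$, and at most $1/2$ for $j=0$.

Define $\tilde n_{b-1}=\eta$ and $\tilde n_{j-1}=\tilde n_j/L_j$. Counting the gaps that start at each counter value gives $n_j\le\tilde n_j$ for $0<j<b$, and $n_0\le2(\nu+\tilde n_0)$.

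Put $u_j=(b-j+1)L_{j+1}$. Then $u_{j-1}/L_j=b-j+2\le u_j/2$, so $\tilde n_{j-1}u_{j-1}\le\tilde n_ju_j/2$. Therefore,
$$\sum_{j<b}n_ju_j\le4\eta u_{b-1}+2\nu u_0\le G.$$
Since $u_j\ge L_b$, the first claim follows.

A gap with $H=j$ satisfies $X\le\max\{\bar x,\Gamma\}$, where $\Gamma$ is the time needed for $i=b-j+1$ arrivals. Thus $\mathbb EX\le\bar x+i$ and $\mathbb EX^2\le\bar x^2+i(i+1)$. Using $\bar x\le t_j\le2L_{j+1}$ and $i+1\le L_{j+1}$, we get
$$\mathbb E[t_jX+X^2/2]\le3(1+\bar x)u_j.$$
By (4), this gives the second claim. The third follows in the same way, since $\mathbb E[X+X^2/2]$ is bounded for fixed $b$ and $\bar x$. ∎

If $b\ge1$ and $t_b=L_{b+1}$, a reserve update with $H=b$ requires that no unit arrives within time $t_b$. In this case, and trivially when $b=0$,
$$\eta L_b\le n_b. \tag{11}$$

**Proof of achievability in Theorem 3(b).** Fix $0<\alpha'<\min\{\alpha,1/2\}$. Take $b=B-1$, $t_b=L_B$ and $\bar x=2\alpha'L_B$. Send an ordinary update when the battery is full and the age is at least $\bar x$.

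All gaps are at least $\bar x$, so $n_b\le\nu+1/\bar x$. By (11) and Lemma 3, the event $\{H<b\}$ has vanishing probability and contributes $O(1)$ to both $\mathbb EZ$ and (10).

A gap with $H=b$ lies between $\bar x$ and $\max\{\bar x,\xi\}$. By (4), given $H=b$, the ratio $Z/\bar x$ converges in distribution to a uniform variable on $[0,1]$, and its mean converges to $1/2$. Hence
$$\bar\Delta=(\alpha'+o(1))L_B,\qquad \varepsilon\le(1-\alpha'+o(1))L_B.$$
Now let $\alpha'\uparrow\min\{\alpha,1/2\}$. ∎

**Proof of achievability in Theorem 3(c).** Fix $\delta\in(0,1)$ and $k\ge1$. Let $b$ be the largest index with $L_b\ge20$. Then $L_b<e^{20}$ and, for small $\nu$, $b+k\le B$. Use only $b+k$ battery slots. Send an ordinary update when $Q>b$ and the age is at least $\bar x=1+\delta$, and take $t_b=1+2\delta$.

Gaps with $H=b$ lie in $[1+\delta,1+2\delta]$. By (4), for small $\nu$, the mean of $Z$ given $H=b$ lies in $[1/2,1/2+\delta]$. Lemma 3, (6) and (10) then give
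$$\max\{\bar\Delta,\varepsilon\}\le\tfrac12+2\delta+C\eta+o(1),$$
where $C$ is an absolute constant.

By (7), $\eta\le\mathbb P(Q(T)<b)$. Let $A(u)$ count the arrivals in $(T-u,T]$. If the battery was last full at time $T-u$, at most $u/\bar x+1-A(u)$ slots are empty at $T$. If it was never full, then $Q(T)\ge A(T)-T/\bar x$. Thus,
$$\eta\le\mathbb P\Big(\sup_{u\le T}\{u/\bar x+1-A(u)\}>k\Big)+\mathbb P\big(A(T)-T/\bar x<b\big).$$
Here $A$ is a unit-rate Poisson process and $\bar x>1$. The first term therefore vanishes as $k\to\infty$, uniformly in $\nu$. The second vanishes as $\nu\to0$, because $b\le L_1=o(1/\nu)$. Let $\nu\to0$, then $k\to\infty$, then $\delta\to0$, and choose a diagonal family of schemes. ∎

### C. Age of Information Calculation

Lemma 2 with $j=b+1$ charges the sensor about $L_{b+1}P_{b+1}$. We now find the cost in age of making $P_{b+1}$ small.

**Lemma 4.** *There are numbers $\infty=a_0>a_1>\cdots>0$ such that, for each $i\ge1$:*

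1. *$\Phi_i$ is defined and continuously differentiable for $0<g<a_{i-1}$.*
2. *The equation $\Phi_i(w,g)=0$ has a unique root $g_i(w)$. It is continuously differentiable in $w$, and increases from $g_i(0)=a_i$ to the limit $a_{i-1}$.*
3. *For $g<a_i$, we have $x_0<x_1<\cdots<x_i$ and $\int_0^\infty R_i=x_i-g$.*

*Proof.* We use induction, with the following hypotheses for $g\in(0,a_{i-1})$:

- $x_{i-1}$ is continuously differentiable in $g$ and increases from $0$ to $\infty$.
- $R_{i-1}(u)$ is nondecreasing and locally Lipschitz in $g$, and vanishes as $g\downarrow0$, uniformly in $u$.
- $R_{i-1}(u)$ is continuously differentiable in $g$ except where $u=x_{i-1}$.

These hold for $i=1$. They imply, by dominated convergence, that $\Phi_i$ is continuously differentiable, with $\partial_y\Phi_i\ge1$ and $\partial_g\Phi_i\le-1$.

As $g\downarrow0$, we have $\Phi_i(y,g)\to1+y$. As $g\uparrow a_{i-1}$, the bound $R_{i-1}(u)\ge1-e^{u-x_{i-1}}$ gives $\Phi_i(y,g)\to-\infty$. For fixed $g$, $\Phi_i(y,g)\to\infty$ as $y\to\infty$. These facts and the implicit function theorem prove claims 1 and 2. By (3), they also give the hypotheses for $x_i$ and $R_i$ on $(0,a_i)$.

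Next, $\Phi_1(0,g)=e^{-g}-g^2/2$, so $x_1>x_0$. The function $R_0$ satisfies the second formula in (3) with $R_{-1}=R_0$. If $x_i>x_{i-1}$ and $R_{i-1}\ge R_{i-2}$, then $R_i\ge R_{i-1}$, with strict inequality on $(x_{i-1},x_i)$. Hence $x_{i+1}>x_i$ whenever $x_{i+1}$ is defined. Finally, by (2) and (3),
$$\int_0^\infty R_i=\int_0^{x_i}(1-e^{-u})\big(1+R_{i-1}(u)\big)du=x_i-g.\qquad∎$$

Fix $1\le k\le B$ and $w\ge0$. Put $b=B-k$ and $g=g_k(w)$. Take $x_0,\dots,x_{k-1}$ from the recursion, and set $x_k=\infty$. Define
$$I(t)=\min\{k,\,B-Q(t)\},\qquad Y(t)=\Delta(t)+w\,\mathbf 1_{\{J(t)\le b\}}.$$
Thus, $I$ counts the empty slots above the reserve. The variable $Y$ is the age, increased by $w$ if the last update left no energy above the reserve.

The *$w$-scheme* is the scheme of Section III-B with $t_b=L_{b+1}$, $\bar x=x_{k-1}$, and the ordinary rule
$$\text{send when } I<k \text{ and } Y\ge x_I.$$
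At an ordinary update, almost surely $x_I\le Y<x_{I+1}$. Indeed, either $Y$ has just reached $x_I$, or an arrival has just lowered $I$ by one. The monitor can therefore recover $I$, and hence the new value of $J$, recursively from the timings. When $J>b$, the next gap is at most $\bar x$, and the monitor uses the shorter timeout $\bar x$.

**Lemma 5.**

*(i) Any family of schemes with $\mathbb EZ=O(1)$ and $P_b\to0$ satisfies*
$$\mathbb EZ+wP_{b+1}\ge g_k(w)-o(1).$$

*(ii) The $w$-scheme satisfies $P_b\to0$ and*
$$\mathbb EZ+wP_{b+1}\le g_k(w)+o(1),\qquad \varepsilon\le L_{b+1}P_{b+1}+O(1).$$

*Proof.* We use a verification argument. The constants $C$ depend only on $B$, $k$ and $w$. Set $V_1=0$ and $V_{i+1}=V_i+x_i-g$ for $1\le i<k$. Define
$$U_i(y)=V_{i+1}-\int_y^\infty R_i\quad(0\le i<k),\qquad U_k(y)=V_k+\Phi_k(y,g).$$
These functions are nondecreasing and Lipschitz. By Lemma 4, $U_i(0)=V_i$ for $1\le i<k$, and $U_k(w)=V_k$. With $U_{-1}=U_0$, we claim that
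$$y-g+U_i'(y)+U_{i-1}(y)-U_i(y)=(y-x_i)^+,\qquad0\le i\le k. \tag{12}$$
For $i=0$ and $i=k$, this follows by substitution. For $0<i<k$ and $y\ge x_i$, it is the definition of $V_{i+1}$. For $y<x_i$, the derivative of the left side is $1+R_i'+R_{i-1}-R_i$, which is zero by (3). Continuity at $x_i$ proves (12).

Let $\Theta(t)=U_{I(t)}(Y(t))$. Let $\sigma$ be $Y-g$ plus the drift of $\Theta$ caused by the passage of time and by arrivals. If $Q\ge b$, then (12) gives $\sigma=(Y-x_I)^+$. If $Q<b$, an arrival does not change $I$, so $\sigma=Y-g+U_k'(Y)$ and
$$-g\le\sigma\le C(1+\Delta).$$

Let $\Sigma$ be the sum of the jumps of $\Theta$ caused by updates in $(0,T)$. All these quantities are integrable, since the age is at most $T$ and each such update needs an arrival. Note that $\mathbb EY(T)=\mathbb EZ+wP_{b+1}$. Dynkin's formula at the independent exponential time $T$ gives
$$\mathbb EZ+wP_{b+1}-g=\mathbb E\sigma(T)+\nu\,\mathbb E\Sigma-\nu\,\mathbb E[\Theta(T)-\Theta(0)]. \tag{13}$$
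The last term is $O(\nu(1+\mathbb EZ))$.

There are two kinds of jumps.

- An update sent with $Q>b$ moves $\Theta$ from $U_I(Y)$ to $V_{I+1}$. This jump is nonnegative, and it is zero if $Y\ge x_I$.
- An update sent with $Q\le b$, after a gap $X$, moves $\Theta$ from $U_k(w+X)$ to $U_k(w)$. This jump lies in $[-CX,0]$.

For (i), we have $\mathbb E\sigma(T)\ge-gP_b$. Summing the first inequality in (7) over $j\le b$ shows that the mean number of jumps of the second kind is at most $P_b/\nu$. The completed gaps satisfy $\nu\,\mathbb E\sum X_n^2\le2\,\mathbb EZ$. Since $X\le K+X^2/K$ for every $K>0$,
$$\nu\,\mathbb E\Sigma\ge-C\big(KP_b+2\,\mathbb EZ/K\big).$$
Insert these bounds in (13), let $\nu\to0$, and then let $K\to\infty$.

For (ii), (11) gives $G=O(1)$. The events $\{J<b\}$ and $\{H<b\}$ coincide, so Lemma 3 gives $\mathbb E[1+Z;\,J(T)<b]\to0$. In particular, $P_b\to0$. Under the $w$-scheme, $\Sigma\le0$, and $\sigma=0$ at almost all times with $Q\ge b$. Thus, (13) gives the age bound.

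The error time is at most $n_0$ plus the mean timeout in force at $T$. Hence
$$\varepsilon\le n_0+\bar x+L_{b+1}P_{b+1}+3(1+\bar x)G=L_{b+1}P_{b+1}+O(1).\qquad∎$$

### D. The Trade-Off Between the Two Goals

**Proof of Theorem 2.** Let $b=B-k$. We have $\kappa_k(a)>0$ because $g_k(w)\to a_{k-1}>a$.

*Achievability.* For $k=1$, $\Phi_1(w,g)$ depends only on $g-w$. Thus $g_1(w)=a_1+w$ and $\kappa_1(a)=1$. The $0$-scheme has $\bar\Delta\le a_1+o(1)$ and $\varepsilon\le L_B+O(1)$, as required.

Let $k\ge2$ and $w>0$. Let $(z,p)$ be a limit point of $(\mathbb EZ,P_{b+1})$ under the $w$-scheme. By Lemma 5,
$$z+w'p\ge g_k(w')\quad\text{for all } w'\ge0,$$
with equality at $w'=w$. Since $g_k$ is differentiable, this determines the limit point:
$$p=g_k'(w),\qquad z=z(w):=g_k(w)-wg_k'(w),\qquad \kappa_k(z)=p\le1. \tag{14}$$

The same inequality shows that $g_k$ lies below its tangents, so it is concave. It is also bounded, and therefore
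$$wg_k'(w)\le2\big(g_k(w)-g_k(w/2)\big)\to0\quad\text{as }w\to\infty.$$
Thus, the continuous function $z(w)$ has limits $a_k$ at $0$ and $a_{k-1}$ at $\infty$. It takes every value in between.

For each $a'\in(a_k,a)$, Lemma 5(ii), (6) and (14) now give $\varepsilon^*(a)\le(\kappa_k(a')+o(1))L_{b+1}$. The function $\kappa_k$ is convex and finite on $(a_k,a_{k-1})$, so it is continuous there. Let $a'\uparrow a$.

*Converse.* Consider schemes with $\bar\Delta\le a$. Since $\kappa_k(a)\le1$, we may assume that $\varepsilon\le L_{b+1}$. Then $S=O(L_{b+1})$ in (9).

If $b=0$, then $P_b=0$. Otherwise, Lemma 2 gives $P_b=O(L_{b+1}/L_b)\to0$. By (6) and Lemma 5(i), for every $w>0$,
$$P_{b+1}\ge\frac{g_k(w)-a}{w}-o(1).$$
Lemma 2 with $j=b+1$, together with (9), gives
$$\varepsilon\ge(1-o(1))\,L_{b+1}P_{b+1}-O(1).$$
Taking the supremum over $w$ proves the lower bound.

Finally, Lemma 5(i) with $k=B$ and $w=0$ shows that $a<a_B$ is infeasible. ∎

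Now suppose that the sensor does not recover on its own. Instead, it recovers a time $r$ after the first repair dispatch that follows its failure. A dispatch made while the sensor works has no effect on it and costs a fixed $c>0$. The monitor uses the same dispatch rule in each period. Let $D$ be the mean time from failure to dispatch, and let $F'$ be the mean number of needless dispatches per period.

**Corollary 1.** *Under (1), for fixed $1\le k\le B$ and $a\in(a_k,a_{k-1})$,*
$$\inf\{D+cF':\bar\Delta\le a\}=\big(\kappa_k(a)+o(1)\big)L_{B-k+1}.$$

*Proof.* Let $b=B-k$. For the converse, assume that $D+cF'\le L_{b+1}$. Since $\bar\Delta\ge\mathbb EZ/(1+\nu(D+r))$, we have $\mathbb EZ\le a+o(1)$.

Let $\tau_n$ be the age at which the monitor first dispatches if the $n$th silence continues. Then $F\le F'$ and $M\le\mathbb EZ+D$. Lemma 2 applies with $S=O(L_{b+1})$, and the converse above gives the same lower bound on $D$.

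For achievability, use the same sensor policy. Dispatch when the timeout expires, and again after each further $L_1$ of silence. A gap causes at most $\sum_{i\ge1}\nu^i$ needless dispatches on average, so $F'=O(1)$. The delay is at most the timeout in force at $T$, whose mean was bounded in Lemma 5(ii). The sensor is down for at most $2r$, so $\bar\Delta=\mathbb EZ+o(1)$. ∎

## IV. Numerical Results

In this section, we evaluate the formulas above. No simulation is involved.

For the queue model, take $\nu=10^{-6}$. Poisson sampling at its age-optimal rate $\lambda=0.53$ has limiting age $3.48$, and the expression in [1] gives $\varepsilon\approx24.9$. Periodic sampling with $x=1.94$ has limiting age $2.25$ and $\varepsilon\le17.8$. No scheme has $\varepsilon<13.8$.

For the battery model, (2) and (3) give $a_1\approx0.901$ and $a_2\approx0.720$, in agreement with [7]–[9]. The table lists points of $\kappa_2$ obtained from (14). The first and last columns are limits.

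| Age budget $a$ | 0.720 | 0.741 | 0.787 | 0.837 | 0.901 |
|---|---|---|---|---|---|
| $\kappa_2(a)$ | 0.44 | 0.25 | 0.12 | 0.05 | 0 |

For $B=2$ and $a_2<a<a_1$, the minimum error rate is asymptotic to $\kappa_2(a)\,\nu\log(1/\nu)$. Allowing 3% more age than the minimum lowers this constant by more than 40%. For any fixed $a>a_1$, the error rate drops to $\nu\log\log(1/\nu)$, and removing the age constraint halves it. A third battery unit gives the same constants on these ranges of $a$, with one more logarithm throughout.

## V. Conclusion and Discussion

We determined the first-order limits of timely updating and failure detection when failures are rare. Over an exponential server, periodic sampling attains the minimum error rate to first order at every stable load, so the load can be chosen for freshness alone. With a battery, the two goals compete for storage: $k$ units determine the age, and the remaining $B-k$ units each add a logarithm to the detection time. Timings suffice to attain these limits, although the lower bounds allow arbitrary packet contents.

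The results have three main restrictions. First, iterated logarithms grow slowly, so lower-order terms matter at practical failure rates. Second, Theorem 2 excludes the breakpoints $a=a_k$, and Theorem 1 leaves an additive constant in $\varepsilon$ undetermined. Third, the battery schemes use exact timings and a link on which stored energy guarantees delivery. The trade-off with erasures, and with heavy-tailed times between energy arrivals, remains to be studied.
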